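\documentclass[10pt,reqno,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\hot}{\mathbin{\hat\otimes}}
\newcommand{\oX}{\overline{X}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spec}{spec}

\title{On Exact One-Step Methods for Nondegenerate Analytic Free Stochastic Differential Equations}
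\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schl\"uchtermann and Wibmer studied methods of order one for the free stochastic differential equation (fSDE) $dX_t=a(X_t)dt+\sum_ib^i(X_t)dW_tc^i(X_t)$ and identified the iterated free integrals as the main obstacle. We construct a one-step method without any discretization error. We assume that the coefficients are real analytic on an interval containing the spectra of the solution, that $\sum_ib^i(x)c^i(x)\neq0$ there, and that $X_0$ is a scalar or has infinite spectrum. Then every sufficiently short step of the solution equals a norm convergent power series, with coefficients determined by the current state, in a fixed finite number of semicircular elements free from the past. These elements replace the Brownian increments. The same holds for analytic systems under a bracket condition of step two. For elliptic analytic systems one semicircular element per component and step suffices, and it can be recovered from the solution. In that case truncation gives Milstein-type methods whose error in operator norm, for this choice of the noise, is at most $C(h/h_0)^\gamma$ with $C,h_0$ independent of the order $\gamma$. We also show that finitely many double iterated free integrals can always be simulated exactly by such series.
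\end{abstract}

{\small\noindent\textbf{AMS Codes} 46L53, 46L54, 60H10, 65C30}

\section{Introduction}
Stochastic calculus for free Brownian motion goes back to B.~K\"ummerer and R.~Speicher \cite{KS} and to P.~Biane and R.~Speicher \cite{BS}. It describes the limit of matrix-valued diffusions as the size of the matrices grows. V.~Kargin \cite{Kargin} began a general study of the equation
\begin{equation}\label{eq:single}
dX_t=a(X_t)\,dt+\sum_{i=1}^db^i(X_t)\,dW_t\,c^i(X_t),
\end{equation}
in which $X_t$ is self-adjoint and $W$ is a free Brownian motion. The noise is described by the kernel $\sigma(x,y)=\sum_ib^i(x)c^i(y)$, which we always take real and symmetric. For global existence and for the convergence of the matrix models we refer to J.~Wei and Z.~Yin \cite{WY}.

The numerical analysis of \eqref{eq:single} started with the free Euler-Maruyama method of G.~Schl\"uchtermann and M.~Wibmer \cite{SW1}. Theta methods \cite{NWYZ} and a positivity preserving method for the free Cox-Ingersoll-Ross equation \cite{NPWYZ} followed. Our starting point is the search for methods of order one in \cite{SW2}. There it appears that a single free Brownian motion already produces iterated integrals which the It\^o formula does not resolve. The general method of \cite{SW2} therefore divides each step of length $h$ into about $1/h$ pieces. It needs about $h^{-2}$ increments for an error of order $h$, as many as the Euler-Maruyama method. The authors note that no other way of simulating the iterated integrals is known, and they point to the free Brownian bridge as a possible tool.

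We show that these integrals, and indeed the whole step, can be simulated exactly. Let the coefficients be real analytic with $\sigma(x,x)\neq0$ on an interval containing the spectra of $X_t$, $t\leq T$. Let $X_0$ be a scalar or have infinite spectrum. Our main result, Theorem~\ref{thm:main}, provides $h_0>0$ and $N\in\mathbb N$ such that for $h\leq h_0$ and $t_k=kh\leq T$
\begin{equation}\label{eq:exact}
X_{t_k}=X_{t_{k-1}}+\Psi_h^{X_{t_{k-1}}}(S_k).
\end{equation}
Here $S_k$ is an $N$-tuple of free semicircular elements, free from the past. The increment function $\Psi_h^Z$ is a geometrically convergent power series with coefficients in $C^*(Z)$, computed from $Z$ and its distribution by fixed point iterations. The $S_k$ are not the increments of $W$. But if \eqref{eq:exact} is run with any other semicircular family free from $X_0$, the output has exactly the joint distribution of $(X_{t_k})_k$. In particular all norms and spectra of polynomials in the $X_{t_k}$ are correct.

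The result is deduced from a theorem for systems which satisfy a bracket condition of step two (Theorem~\ref{thm:step2}). For elliptic systems we obtain more (Theorems~\ref{thm:elliptic} and~\ref{thm:trunc}). In the case of \eqref{eq:single}, ellipticity means that $\sigma(x,y)$ does not vanish, and then $N=1$ and $S_k\in C^*(X_{t_{k-1}},X_{t_k})$. Hence the sampled solution generates a free product with a semicircular algebra. Moreover $\Psi^Z_h$ is a convergent series in $\sqrt h$, whose partial sums are methods of every order. Their error decreases exponentially in the order while the step size stays fixed.

Several ideas come from earlier work. In the commutative case, methods based on the given increments cannot in general exceed order $1/2$ \cite{CC}. Changing the noise in order to do better is the idea of Cruzeiro, Malliavin and Thalmaier \cite{CMT} and of Davie \cite{Davie}, who reached every fixed order for elliptic equations; see also \cite{FL}. Wiktorsson \cite{Wik} observed that the tail of a series for the L\'evy area is nearly Gaussian. We use the Legendre series, for which see \cite{FH}. Classical exact simulation, as in \cite{BR}, rests on rejection sampling, which is not available for operators. We use instead that semicircular elements are bounded and that the number of non-crossing pairings grows only exponentially. These two facts make all our expansions converge.

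On the free side, the closest results are the superconvergence theorem of Bercovici and Voiculescu \cite{BV} and the free monotone transport of Guionnet and Shlyakhtenko \cite{GS}. From \cite{GS} we take the algebras of power series and the use of the inverse degree operator in a contraction argument. Transport for free Gibbs laws, also relative to a subalgebra, was developed in \cite{DGS,Jekel,JLS,JNP}. Those constructions start from a convex potential. No potential is given for the transition law of an fSDE with multiplicative noise, and we work with cumulants instead. Dabrowski, Guionnet and Shlyakhtenko mention the representation of solutions of fSDEs by transport maps as a goal \cite[Section~1.2]{DGS}. We obtain such a representation for the equations above, though not in the amalgamated and non-smooth situations which they have in mind. The recently announced isomorphism of the free group factors \cite{OAI} would encode a Brownian path in two semicircular elements at the level of von Neumann algebras. It does not provide power series as in \eqref{eq:exact}, and we do not use it.

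We do not treat merely smooth coefficients, brackets of step three or more, or matrices of a fixed size. The constants $N$ and $h_0$ are not optimized.

Section~\ref{sec:prelim} collects the calculus we need. Section~\ref{sec:fsde} shows that the It\^o-Taylor expansion converges, and Section~\ref{sec:cum} estimates cumulants. In Section~\ref{sec:general} we turn small cumulants into an exact representation. The methods are constructed in Section~\ref{sec:methods}, and Section~\ref{sec:ex} contains examples.

\section{Preliminaries - Power Series and Free Stochastic Calculus}\label{sec:prelim}
Let $\cA$ be a von Neumann algebra with a faithful normal tracial state $\varphi$, and let $B\subset\cA$ be a unital $C^*$-subalgebra. A \emph{semicircular tuple} consists of free semicircular elements of mean $0$ and variance $1$. The symbol $\hot$ denotes the projective tensor product. The norm of a tuple, matrix or array is always the \emph{sum} of the norms of its entries. All our constructions commute with trace preserving embeddings of the coefficient algebra. In particular, if the data have coefficients in $B_0\subset B$, then so has the result.

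\subsection{Power Series with Operator Coefficients}
For $r>0$ let $\cP_r$ be the $\ell^1$-sum, over all words $i_1\dots i_k$ in $\{1,\dots,N\}$, of the spaces $B^{\hot(k+1)}$ with weights $r^k$. Elementary tensors are written as monomials $b_0x_{i_1}b_1\cdots x_{i_k}b_k$, of norm $r^k\prod_j\|b_j\|$. This is a Banach $*$-algebra with $x_i^*=x_i$. Evaluation at operators of norm at most $r$ is contractive. We write $\cP=\cP_4$.

For a Banach $*$-algebra $\mathcal E$ put $\mathcal E^e=\mathcal E\hot\mathcal E^{op}$ and
\[
(f\otimes g)\#y=fyg,\qquad (f\otimes g)^\flat=g\otimes f,\qquad (f_1\otimes\dots\otimes f_k)^\dagger=f_k^*\otimes\dots\otimes f_1^*.
\]
On $\mathcal E^e$ the map $\flat$ reverses products and $\dagger$ preserves them. Objects whose entries are fixed by $\dagger$ are called \emph{real}. For matrices over $\mathcal E^e$ we put $(U^\top)_{ij}=U_{ji}^\flat$, so that $(UU')^\top=U'^\top U^\top$.

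The operator $\cN$ multiplies a monomial by its degree. For a monomial $g$ let
\[
\partial_{i_2\dots i_k}g=\sum_{g=g_1x_{i_2}g_2\cdots x_{i_k}g_k}g_1\otimes\dots\otimes g_k,\qquad \mathcal D_ig=\sum_{g=g_1x_ig_2}g_2g_1 .
\]
For $k=1$ the first expression is $g$. A tuple $\psi$ has the Jacobian $(\partial\psi)_{ij}=\partial_j\psi_i$, and the chain rule reads $\partial(g\circ\Phi)=(\partial g)(\Phi)\,\partial\Phi$. The Hessian $H=\partial\mathcal Dg$ satisfies $H^\top=H$.

Fix a semicircular tuple $s$ free from $B$, if necessary in a larger algebra, and put $\tau(f)=\varphi(f(s))$ for $f\in\cP$. Then $\Tr U=\sum_i\tau^{\otimes2}(U_{ii})$ is a trace on $M_N(\cP^e)$, invariant under $\top$. Following Voiculescu \cite{Voi}, define
\[
\delta_j(f\otimes g)=fx_jg-\big((\id\otimes\tau)\partial_jf\big)\,g-f\,(\tau\otimes\id)\partial_jg,\qquad \delta(U)_i=\sum_j\delta_j(U_{ij}).
\]
Note that $\delta_j(U^\dagger)=\delta_j(U)^*$ and $\partial_j(f^*)=(\partial_jf)^\dagger$.

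\begin{lem}\label{lem:delta}
The map $\delta_j:\cP^e\to\cP$ has norm at most $5$. If $F,\cN F\in\cP$, then $\|\partial F\|\leq\frac14\|\cN F\|$ and
\[
\delta(\partial F)=\cN F-\Delta F,\qquad \|\Delta F\|\leq\tfrac14\|\cN F\|,
\]
with a linear map $\Delta$. Moreover
\begin{equation}\label{eq:ibp}
\tau(\delta_j(U)F)=\tau^{\otimes2}(U^\flat\,\partial_jF),\qquad U\in\cP^e.
\end{equation}
\end{lem}
\begin{proof}
The bound on $\partial F$ is clear for monomials. Since $\|s_i\|=2$, each of the maps $(\id\otimes\tau)\partial_j$ and $(\tau\otimes\id)\partial_j$ has norm at most $\sum_{l\geq0}2^l4^{-l-1}=\frac12$. So the first term of $\delta_j$ has norm at most $4$, and the other two together have norm at most $1$. Applied to $\partial F$, the first term gives $\cN F$ and the other two define $-\Delta F$. For $U=f\otimes g$, formula \eqref{eq:ibp} is the semicircular identity $\tau(x_jG)=\tau^{\otimes2}(\partial_jG)$ of \cite{Voi} with $G=gFf$, expanded by the Leibniz rule.
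\end{proof}

\subsection{Free Brownian Motion, Multiple Integrals}
Let $w=(w^1,\dots,w^q)$ be free Brownian motions which are free from each other and from $B$. Put $\Omega=[0,1]\times\{1,\dots,q\}$. A \emph{kernel with $k$ legs} is an element $f\in L^2(\Omega^k;B^{\hot(k+1)})$. For disjoint intervals $A_1,\dots,A_k\subset\Omega$ put
\[
I_k(1_{A_1\times\dots\times A_k}\,b_0\otimes\dots\otimes b_k)=b_0w(A_1)b_1\cdots w(A_k)b_k.
\]
Such step kernels span a dense subspace. We have $I_k(f)^*=I_k(f^\dagger)$, where $\dagger$ also reverses the order of the variables.

Place kernels $f_1,\dots,f_l$ as \emph{vertices} around a circle. A \emph{diagram} is a non-crossing pairing of all their legs in which no two legs of the same vertex are paired. Its chords cut the disc into faces. To obtain its value, identify paired variables, apply $\varphi$ to the cyclically ordered product of the coefficients in each face, multiply and integrate. The moment formula for a semicircular family free from $B$ (see \cite[Lecture~14]{NS}) gives
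\begin{equation}\label{eq:diagram}
\varphi\big(I(f_1)\cdots I(f_l)\big)=\text{sum of the values of all diagrams}.
\end{equation}
We shall use two bounds repeatedly. There are at most $2^\ell$ diagrams with $\ell$ legs in total. And since every variable occurs in exactly two kernels, the Cauchy-Schwarz inequality bounds each value by $\prod_j\|f_j\|$. Applied to the moments of $I_k(f)^*I_k(f)$, these bounds yield
\begin{equation}\label{eq:opnorm}
\|I_k(f)\|\leq2^k\|f\|.
\end{equation}
So $I_k$ and \eqref{eq:diagram} extend to all kernels. As for $B=\mathbb C$ (see \cite[Section~5.3]{BS}, \cite{KNPS}), the rule $dw^\alpha\,b\,dw^\beta=\delta_{\alpha\beta}\varphi(b)\,du$ gives the product formula
\begin{equation}\label{eq:product}
I_k(f)I_l(g)=\sum_{j=0}^{\min(k,l)}I_{k+l-2j}(f\frown_jg),\qquad\|f\frown_jg\|\leq\|f\|\|g\|.
\end{equation}
Here $\frown_j$ pairs the last $j$ legs of $f$ with the first $j$ legs of $g$ in nested order and applies $\varphi$ to the $j$ enclosed faces.

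For $\rho\geq2$ let $\cW_\rho$ be the space of sequences of kernels $F=(f_k)_{k\geq0}$ with $\|F\|_\rho=\sum_k\rho^k\|f_k\|<\infty$. We also write $F$ for the operator $\sum_kI_k(f_k)$. Formula \eqref{eq:product} makes $\cW_\rho$ an algebra with $\|FG\|_\rho\leq\frac43\|F\|_\rho\|G\|_\rho$.

The free Burkholder-Gundy inequality \cite[Theorem~3.2.1]{BS} states that
\[
\Big\|\int U_u\#dw^\alpha_u\Big\|\leq2\sqrt2\Big(\int\|U_u\|^2du\Big)^{1/2}
\]
for adapted $U$. It has the following discrete consequence.

\begin{lem}\label{lem:mart}
Let $S_1,\dots,S_L$ be semicircular $n$-tuples, free from each other and from $B$. Let $f_k\in\cP$ have coefficients in $C^*(B,S_1,\dots,S_{k-1})$ and contain only terms of odd degree. Then $\|\sum_kf_k(S_k)\|\leq2\sqrt2\,n\,(\sum_k\|f_k\|^2)^{1/2}$.
\end{lem}
\begin{proof}
Norms are determined by the joint distribution, so we may take $S_k=w_k-w_{k-1}$. Expand the monomials of $f_k(S_k)$ by \eqref{eq:product}. Multiplication by one increment turns a term with $l$ legs into one term with $l+1$ legs and at most one with $l-1$ legs. As $3+\frac13<4$, we obtain a sum of integrals $I_{l}(\beta)$, each with a kernel $\beta$ which is constant on one unit cube and zero elsewhere, with $\sum3^l\|\beta\|\leq\|f_k\|$. All $l$ are odd, hence positive. Split the cube according to which time variable is the largest. This writes $I_l(\beta)$ as a stochastic integral over $[k-1,k]$ whose integrand has norm at most $l2^{l-1}\|\beta\|\leq3^l\|\beta\|$, by \eqref{eq:opnorm}. Now apply the Burkholder-Gundy inequality to each component of $w$.
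\end{proof}

\section{Free Stochastic Differential Equations (fSDEs)}\label{sec:fsde}
Let $W$ be a $q$-dimensional free Brownian motion for a filtration $(\cA_t)$. We consider systems
\begin{equation}\label{eq:system}
dX_t=a(X_t)\,dt+\sigma(X_t)\#dW_t,
\end{equation}
where $X_t$ is a self-adjoint $n$-tuple and $\sigma(X_t)\in M_{n\times q}(\cA^e)$. Throughout, a norm continuous adapted solution on a compact interval $[0,T]$ is given.

\subsection{Analytic Coefficients}
\begin{defn}\label{def:analytic}
The coefficients are \emph{analytic on a set $\cU$} of self-adjoint tuples if there are $r,M>0$ with the following property. For $Z\in\cU$ there are real $a_Z\in\cP_r^n$ and $\sigma_Z\in M_{n\times q}(\cP_r^e)$ over $C^*(Z)$, of norm at most $M$, such that
\[
a(Z+y)=a_Z(y),\qquad\sigma(Z+y)=\sigma_Z(y)
\]
for self-adjoint $y$ with $\|y\|\leq r$. Furthermore $\|a_Z-a_{Z'}\|+\|\sigma_Z-\sigma_{Z'}\|\leq M\|Z-Z'\|$ over $C^*(Z,Z')$ for $Z,Z'\in\cU$.
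\end{defn}

Real polynomial coefficients are analytic on bounded sets. Equation \eqref{eq:single} is the case $n=q=1$ with $\sigma(Z)=\sum_ib^i(Z)\otimes c^i(Z)$. Suppose that $a,b^i,c^i$ are real analytic on an open interval $\cI$. Then Definition~\ref{def:analytic} holds on the set of all $Z$ with spectrum in a fixed compact subinterval. To see this, put
\[
f_Z(x)=\frac1{2\pi i}\oint f(\zeta)\sum_{k\geq0}(\zeta-Z)^{-1}\big(x(\zeta-Z)^{-1}\big)^k\,d\zeta
\]
for $f=a,b^i,c^i$, with a fixed contour around the subinterval and $r$ small. Iterated Cauchy integrals likewise associate an element of $C^*(Z)^{\hot k}$ with every function holomorphic near $(\spec Z)^k$. This map is a homomorphism, and we call the function the \emph{symbol} of the tensor.

\subsection{Convergence of the It\^o-Taylor Expansion}
Fix $t$ and $h=\eps^2$ with $t+h\leq T$. From now on
\begin{equation}\label{eq:scaling}
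B=\cA_t,\qquad Z=X_t,\qquad w_u=(W_{t+hu}-W_t)/\eps,\qquad V=X_{t+h}-X_t.
\end{equation}

\begin{lem}\label{lem:taylor}
Let the coefficients be analytic on a set containing $Z$, and let $\rho\geq2$. There is $\eps_1>0$, depending only on $\rho,r,M$, such that for $0<\eps<\eps_1$
\[
V=\sum_{l\geq1}\eps^lV^{(l)},\qquad\|V^{(l)}\|_\rho\leq r\eps_1^{-l}.
\]
The $V^{(l)}$ are real and have coefficients in $C^*(Z)$. Their kernels have $l,l-2,l-4,\dots$ legs. The sum is a bounded holomorphic function of $(\eps,a_Z,\sigma_Z)$ for complex $|\eps|<\eps_1$ and arbitrary data of norm less than $2M$.
\end{lem}
\begin{proof}
The process $V_u=X_{t+hu}-Z$ solves
\begin{equation}\label{eq:picard}
V_u=\eps^2\int_0^ua_Z(V_v)\,dv+\eps\int_0^u\sigma_Z(V_v)\#dw_v
\end{equation}
as long as $\|V_u\|\leq r$. Consider families of kernels $f_k(u)$, continuous in $u\in[0,1]$ and supported on times at most $u$, with the norm $\sum_k\rho^k\sup_u\|f_k(u)\|$. In this Banach space the product has norm at most $\frac43$, and integration in time is contractive. By Riemann sums, $\int_0^uI(f(v))\,dw_v^\alpha\,I(g(v))$ has the kernel
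\[
(\omega,(v,\beta),\omega')\mapsto\delta_{\alpha\beta}\,1_{v\leq u}\,f(v)(\omega)\otimes g(v)(\omega').
\]
So stochastic integration is a bilinear map of norm at most $\rho$. Substitution into $a_Z$ and $\sigma_Z$ is bounded and Lipschitz on the ball of radius $r/2$. For $|\eps|<\eps_1$ the right side of \eqref{eq:picard} is therefore a uniform contraction of this ball.

The iterates starting from $0$ are holomorphic in $(\eps,a_Z,\sigma_Z)$ and have the stated properties, since each leg comes with a factor $\eps$ and contractions remove legs in pairs. The same then holds for their limit, and Cauchy's estimate bounds $V^{(l)}$. For real $\eps$ the limit defines an adapted solution of \eqref{eq:picard}. It equals $V_u$ by the Burkholder-Gundy inequality and Gronwall's lemma.
\end{proof}

The first two terms are those of the Milstein method. We have $V^{(1)}=\sigma(Z)\#w_1$. If $\sigma_Z^{(1)}$ denotes the linear part of $\sigma_Z$, then
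\begin{equation}\label{eq:V2}
V^{(2)}=a(Z)+\int_0^1\sigma_Z^{(1)}\big(\sigma(Z)\#w_v\big)\#dw_v=a(Z)+I_2\big(\Lambda1_{u<v}+\Lambda^\dagger1_{u>v}\big).
\end{equation}
Here $u,v$ are the times of the first and second leg, and $\Lambda$ is an $n$-tuple of kernels which do not depend on time. Put $R_Z=\frac12(\Lambda-\Lambda^\dagger)$. This tensor records the Lie brackets of the vector fields $Z\mapsto\sigma(Z)\#y$. The kernel in \eqref{eq:V2} is a constant plus $\sgn(v-u)R_Z$, and we call $I_2(\sgn(v-u)R_Z)$ the \emph{L\'evy area term}.

\section{Cumulants, Free L\'evy Area}\label{sec:cum}
\subsection{Cumulants of Multiple Integrals}
Let $Y=(Y_1,\dots,Y_N)\in\cW_\rho^N$. Consider a \emph{connected} diagram whose vertices are kernels of $Y_{i_1},\dots,Y_{i_k}$, in this order. The $k$ gaps between consecutive vertices lie in $k$ different faces. Otherwise a curve joining two gaps inside one face would separate the vertices.

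We evaluate the diagram as before, but do not apply $\varphi$ to these $k$ faces. For the gap after the $j$th vertex we keep the product of the coefficients of its face, read cyclically from the gap, as the $j$th tensor factor. Summing over all connected diagrams defines
\[
K^{i_1\dots i_k}\in B^{\hot k}.
\]
The two bounds following \eqref{eq:diagram} remain valid. These tensors represent the $B$-valued free cumulants of Speicher \cite{Speicher}. For every monomial $g$,
\begin{equation}\label{eq:recursion}
\varphi\big(Y_i\,g(Y)\big)=\sum_{k\geq1}\ \sum_{i_2,\dots,i_k}\varphi^{\otimes k}\Big(K^{i\,i_2\dots i_k}\cdot(\partial_{i_2\dots i_k}g)(Y)\Big),
\end{equation}
where the product is taken factor by factor. Indeed, sort the diagrams in \eqref{eq:diagram} by the connected component of the first vertex. What remains is an arbitrary diagram in each gap of this component, and these are summed by \eqref{eq:diagram} again. If $Y$ is real, reflection of diagrams gives
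\begin{equation}\label{eq:mirror}
(K^{i\,i_2\dots i_k})^\dagger=K^{i\,i_k\dots i_2}.
\end{equation}

Put $\cov(Y)_{ij}=(K^{ij})^\flat$. On elementary tensors one checks that $\cov(w_1)=1$ and $\cov(U\#Y)=U\cov(Y)U^\top$ for matrices $U$ over $B^e$. Let $K_\circ^{ij}=K^{ij}-\delta_{ij}1\otimes1$, and let $K_\circ=K$ in all other orders. We measure the distance from a semicircular tuple by
\[
|K_\circ|=\sum_{k\geq1}10^k\sum_{i_1,\dots,i_k}\|K_\circ^{i_1\dots i_k}\|.
\]

\subsection{The Tail of the L\'evy Area}
Let $e_0=1,e_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$. The $q$-tuples $\xi_j=\int_0^1e_j\,dw$ together form a semicircular family, and $\xi_0=w_1$. Put $c_j=((2j+1)(2j+3))^{-1/2}$ and $c_{-1}=0$. The classical identity $\int_0^1\sgn(v-u)e_j(u)\,du=c_je_{j+1}(v)-c_{j-1}e_{j-1}(v)$ gives, for every $m$,
\begin{equation}\label{eq:legendre}
\sgn(v-u)=\sum_{j<m}c_j\big(e_j(u)e_{j+1}(v)-e_{j+1}(u)e_j(v)\big)+\nu_m\kappa_m(u,v),
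\end{equation}
where $\nu_m=(2m+1)^{-1/2}$ and $\nu_m\kappa_m$ is the same sum over $j\geq m$. The kernel $\kappa_m$ is real-valued and antisymmetric. Since $2\sum_{j\geq m}c_j^2=\nu_m^2$ and $c_m\leq\nu_m^2$, it satisfies
\begin{equation}\label{eq:kappa}
\|\kappa_m\|_{L^2}=1,\qquad\|\kappa_m\|_{op}\leq2\nu_m,\qquad\kappa_me_j=0\quad(j<m),
\end{equation}
where we also regard $\kappa_m$ as an integral operator.

\begin{lem}\label{lem:cum}
For every $A\geq1$ there are $m$ and $\rho\geq2$ with the following property. Let
\[
Y_i^0=\sum_{j=0}^{m+1}I_1(e_j\lambda_{ij})+I_2(\kappa_m\varrho_i),\qquad i=1,\dots,N,
\]
with $\lambda_{ij}\in(B^{\hot2})^q$ and $\varrho_i\in(B^{\hot3})^{q\times q}$. Assume that $\cov(Y^0)=1$, that $\sum_i\|\varrho_i\|\leq A$, and that $\sum_i\|\lambda_{ij}\|\leq A$ for each $j$. Then for $\|G\|_\rho<1/160$ the cumulants of $Y^0+G$ satisfy $|K_\circ|<1$ and depend holomorphically on $G$.
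\end{lem}
\begin{proof}
Put $\theta=2\nu_m$. Expand each vertex into its linear terms, its quadratic terms and the kernels of $G$.

First consider diagrams without $G$. They do not contribute to $K_\circ$ in orders $1$ and $2$. A connected diagram with $k\geq3$ vertices is a cycle of quadratic vertices, or a path of quadratic vertices with two linear ends. Its time integral is $\pm\operatorname{tr}\kappa_m^k$ or $\pm\langle e_j,\kappa_m^{k-2}e_{j'}\rangle$. By \eqref{eq:kappa} both have modulus at most $\theta^{k-2}$, and the second vanishes unless $j,j'\in\{m,m+1\}$. There are at most $4^k$ pairings, so the contribution to $|K_\circ|$ is at most
\[
\sum_{k\geq3}10^k4^k(3A)^k\theta^{k-2}.
\]
Fix $m$ so large that this is at most $\frac12$ and that $40A\theta\leq\frac14$.

Now consider a connected diagram with at least one $G$-vertex. Let its $G$-vertices have $\ell$ legs in total, and let there be $n_1$ linear and $n_2$ quadratic vertices. Removing the $G$-vertices leaves at most $\ell$ paths, each with at most one linear vertex. Hence $n_1\leq\ell$. Integrate out the inner variables of each path. By \eqref{eq:kappa}, a path with $j$ quadratic vertices leaves a scalar kernel of $L^2$-norm at most $\theta^{j-1}$. By the Cauchy-Schwarz inequality, the norm of the diagram is at most the product of the norms of its vertices times
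\[
\theta^{n_2-\ell}\leq\theta^{n_2}\beta^{n_1}(\theta\beta)^{-\ell},\qquad\text{where }\beta=\frac1{80A(m+2)}.
\]
Choose $\rho=2/(\theta\beta)$. We distribute this factor, the weight $10^k$ and the bound on the number of pairings over the vertices. For one position on the circle, the vertices from $Y^0$ then have total weight at most $20\beta A(m+2)+40\theta A\leq\frac12$. Those from $G$ have total weight $g=10\|G\|_\rho<\frac1{16}$. So these diagrams contribute at most
\[
\sum_{k\geq1}\Big[\big(\tfrac12+g\big)^k-\big(\tfrac12\big)^k\Big]=\frac{4g}{1-2g}<\frac12.
\]
We have also exhibited $K_\circ$ as a uniformly convergent sum of bounded polynomials in $G$, which proves holomorphy.
\end{proof}

\section{General Theorem of Exact Representation}\label{sec:general}
The threshold in the following theorem does not depend on $N$ or $B$. This matters because $N$ will grow with the number $m$ from Lemma~\ref{lem:cum}.

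\begin{thm}\label{thm:general}
With every family $K_\circ$ with $|K_\circ|<1$ one can associate, holomorphically, a tuple $\psi\in\cP^N$ with $\|(1+\cN)\psi\|\leq|K_\circ|/4$, such that the following holds. Suppose that $K_\circ$ comes from a real tuple $Y\in\cW_\rho^N$ with coefficients in a $C^*$-subalgebra $B_0\subset B$. Then $\psi$ is real and has coefficients in $B_0$, and there is a semicircular tuple $S$, free from $B$, with
\[
Y=S+\psi(S),\qquad C^*(B_0,Y)=C^*(B_0,S).
\]
\end{thm}
\begin{proof}
Write $\|\psi\|'=\|(1+\cN)\psi\|$, $\Phi=x+\psi$ and $p=\partial\psi$. By Lemma~\ref{lem:delta}, $\|p\|\leq\|\psi\|'/4$.

\emph{Step 1: integration by parts for $\Phi(s)$.} Let $\|\psi\|'<2$. Then $1+p$ is invertible, and each column of the inverse has norm at most $2$. Define
\[
\delta_j^\psi(U)=\sum_l\delta_l\Big(\big(((1+p)^{-1})_{lj}\,U\big)^\flat\Big),\qquad U\in\cP^e.
\]
This map has norm at most $10$. By \eqref{eq:ibp} and the chain rule, every polynomial $g$ satisfies
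\begin{equation}\label{eq:ibp2}
\tau\big(\delta_j^\psi(U)\,g(\Phi)\big)=\tau^{\otimes2}\big(U\,(\partial_jg)(\Phi)\big).
\end{equation}
We reduce $K_\circ^{i\,i_2\dots i_k}$ to an element of $\cP$ in two ways. In the first, we apply $\delta^\psi_{i_k},\dots,\delta^\psi_{i_2}$ in turn, each time to the last two tensor factors. In the second, we apply $\delta^\psi_{i_2},\dots,\delta^\psi_{i_k}$ in turn to the first two. Let $\cK(\psi)_i$ be the average of the two results, summed over $k$ and $i_2,\dots,i_k$. Then $\|\cK(\psi)\|\leq|K_\circ|/10$, and repeated use of \eqref{eq:ibp2} gives
\begin{equation}\label{eq:Kpsi}
\tau\big(\cK(\psi)_i\,g(\Phi)\big)=\sum_{k\geq1}\ \sum_{i_2,\dots,i_k}\tau^{\otimes k}\Big(K_\circ^{i\,i_2\dots i_k}\cdot(\partial_{i_2\dots i_k}g)(\Phi)\Big).
\end{equation}
If $\psi$ is real and \eqref{eq:mirror} holds, the adjoint exchanges the two reductions. So $\cK(\psi)$ is real in that case.

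\emph{Step 2: the fixed point.} We solve
\begin{equation}\label{eq:fix}
\psi=(1+\cN)^{-1}\Big[\Delta\psi+\delta\big(pp^\top(1+p^\top)^{-1}\big)+\cK(\psi)\Big]
\end{equation}
in the ball $\|\psi\|'\leq\frac14$, where $\|p\|\leq\frac1{16}$. We estimate the Lipschitz constants of the three terms in the bracket, from $\|\cdot\|'$ to $\|\cdot\|$. The first is at most $\frac14$. The series $pp^\top(1+p^\top)^{-1}$ has the majorant $u^2/(1-u)$, so the second is at most $\frac54\big((\frac{16}{15})^2-1\big)<\frac15$. The map $\cK$ is holomorphic and bounded by $\frac1{10}$ for $\|\psi\|'<2$. By Cauchy's estimate the third constant is at most $\frac1{10}$.

Thus the right side of \eqref{eq:fix} has Lipschitz constant less than $\frac35$ for $\|\cdot\|'$, and its norm at $\psi=0$ is at most $|K_\circ|/10$. It maps the ball into itself and has a fixed point with $\|\psi\|'\leq|K_\circ|/4$. The iterates starting from $0$ converge uniformly and are holomorphic in $K_\circ$. Under \eqref{eq:mirror} they are real. The limit inherits both properties.

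\emph{Step 3: the distribution of $\Phi(s)$.} Put $U=1-p+pp^\top(1+p^\top)^{-1}$. Since $\delta(1)=x$ and $\delta(p)=\cN\psi-\Delta\psi$, equation \eqref{eq:fix} and a multiplication give
\begin{equation}\label{eq:gauge}
\Phi=\delta(U)+\cK(\psi),\qquad U(1+p)^\top=1+p^\top-p.
\end{equation}
Let $f$ be a monomial over $B$ of degree $l\geq1$, and let $H=(\partial\mathcal Df)(\Phi)$. As $H^\top=H$, we have $\Tr(Hp^\top)=\Tr(Hp)$. Hence by \eqref{eq:ibp} and \eqref{eq:gauge},
\[
\sum_i\tau\big(\delta(U)_i\,(\mathcal D_if)(\Phi)\big)=\Tr\big(U^\top H(1+p)\big)=\Tr\big(HU(1+p)^\top\big)=\Tr H.
\]
Add \eqref{eq:Kpsi} with $g=\mathcal D_if$, summed over $i$. The term $\Tr H$ restores the identity which was subtracted from $K^{ij}$. Since $\sum_i\tau(\Phi_i\,(\mathcal D_if)(\Phi))=l\,\tau(f(\Phi))$, we obtain
\[
l\,\tau(f(\Phi))=\sum_{k\geq1}\ \sum_{i,i_2,\dots,i_k}\tau^{\otimes k}\Big(K^{i\,i_2\dots i_k}\cdot(\partial_{i_2\dots i_k}\mathcal D_if)(\Phi)\Big).
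\]
By \eqref{eq:recursion} the moments of $Y$ satisfy the same relation. Its right side involves only moments of degree less than $l$. By induction, $\varphi(f(Y))=\varphi(f(\Phi(s)))$ for all monomials $f$ over $B$.

\emph{Step 4: inversion.} The map $y\mapsto\Phi(s)-\psi(y)$ sends the set $\{\max_i\|y_i\|\leq3\}$ into itself. It has Lipschitz constant at most $\frac1{16}$, and $s$ is its fixed point. Iterating from $0$ shows that $s$ lies in $C^*(B_0,\Phi(s))$. The traces are faithful, so Step~3 gives a trace preserving isomorphism $C^*(B,\Phi(s))\to C^*(B,Y)$ which fixes $B$ and sends $\Phi(s)$ to $Y$. Let $S$ be the image of $s$.
\end{proof}

\begin{rem}
The antisymmetric term $p^\top-p$ in \eqref{eq:gauge} is invisible in the distribution. It is inserted to produce the operator $1+\cN$ in \eqref{eq:fix}, which compensates the loss of one power of the degree in $\partial\psi$. This resembles DeTurck's choice of gauge for the Ricci flow \cite{DeTurck}.
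\end{rem}

\section{Construction of Methods}\label{sec:methods}
We keep the notation \eqref{eq:scaling}. Note that for $f\in\cP$ and a semicircular tuple $S$, the terms of degree greater than $l$ contribute at most $2^{-l}\|f\|$ to $f(S)$. So all series below converge geometrically in operator norm.

\subsection{Exact Simulation of the Double Iterated Integrals}
\begin{thm}\label{thm:area}
Let $q=1$ and $b_1,\dots,b_\ell\in\cA_t$. There is $N$ such that for every $h>0$ there is a semicircular $N$-tuple $S$ in $\cA_{t+h}$, free from $\cA_t$, with the following property. The increment $W_{t+h}-W_t$ and all the integrals
\[
\int_t^{t+h}(W_v-W_t)\,b_j\,dW_v,\qquad\int_t^{t+h}dW_v\,b_j\,(W_v-W_t)
\]
are values at $S$ of series in $\cP$ with coefficients in $C^*(b_1,\dots,b_\ell)$.
\end{thm}
\begin{proof}
By linearity we may assume that the $b_j$ are self-adjoint and orthonormal in $L_2(\varphi)$. Put $Q_j=I_2(i\kappa_m\,1\otimes b_j\otimes1)$. The tuple $Y^0=(\xi_0,\dots,\xi_m,Q_1,\dots,Q_\ell)$ is real and has covariance $1$. By \eqref{eq:legendre} and \eqref{eq:product}, the operators in the statement are polynomials in $Y^0$. Choose $m$ by Lemma~\ref{lem:cum} with $A=1+\sum_j\|b_j\|$, take $G=0$, and apply Theorem~\ref{thm:general}.
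\end{proof}

If $b^i,c^i$ are polynomials, the Milstein terms of \cite{SW2} are finite sums of such integrals, multiplied on both sides by polynomials in $X_t$, and the $b_j$ are powers of $X_t$. So these terms can be simulated exactly without any nondegeneracy assumption. The number $N$ may then depend on $X_t$.

\subsection{Systems with a Bracket Condition}
Let $\eta(Z)=\cov\big(I_2(\sgn(v-u)R_Z)\big)$ be the covariance of the L\'evy area term. Only one pairing contributes to it, and its time integral is $-1$. Therefore
\begin{equation}\label{eq:eta}
\cov\big(I_2(\kappa_mR_Z)\big)=\eta(Z)\qquad\text{for all }m.
\end{equation}

\begin{defn}\label{def:bracket}
The solution satisfies the \emph{bracket condition of step two} if for each $t\in[0,T]$ there is a real invertible $\Gamma_t\in M_n(C^*(X_t)^e)$ with
\[
\Gamma_t\Gamma_t^\top=\sigma(X_t)\sigma(X_t)^\top+\eta(X_t),
\]
and if $\|\Gamma_t\|$ and $\|\Gamma_t^{-1}\|$ are bounded on $[0,T]$.
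\end{defn}

\begin{thm}\label{thm:step2}
Let the coefficients of \eqref{eq:system} be analytic on $\{X_t:t\leq T\}$, and assume the bracket condition of step two. Then there are $N,h_0,C$ with the following property. For $0<h\leq h_0$ and $t\leq T-h$ there is a semicircular $N$-tuple $S$ in $\cA_{t+h}$, free from $\cA_t$, such that
\[
X_{t+h}=X_t+\Psi_h^{X_t}(S).
\]
Here $\Psi_h^{X_t}\in\cP^n$ has coefficients in $C^*(X_t)$ and norm at most $C\sqrt h$. It is determined by $h$, $a_{X_t}$, $\sigma_{X_t}$, $\Gamma_t$ and the restriction of $\varphi$ to $C^*(X_t)$.
\end{thm}
\begin{proof}
Write $\sigma=\sigma(Z)$, $\Gamma=\Gamma_t$ and $Q=I_2(\kappa_mR_Z)$. The tuple $Q$ is real, because $\dagger$ changes the sign of both $\kappa_m$ and $R_Z$. Consider
\[
Y^0=(\xi_0,\dots,\xi_m,\zeta),\qquad\zeta=\Gamma^{-1}\#(\sigma\#\xi_{m+1}+Q),
\]
a tuple of length $N=(m+1)q+n$. By \eqref{eq:eta} and the choice of $\Gamma$ it has covariance $1$. It has the form required in Lemma~\ref{lem:cum}, with a constant $A$ independent of $m$ and $t$. Fix $m$ and $\rho$ according to that lemma, and write $\nu=\nu_m$.

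By Lemma~\ref{lem:taylor}, \eqref{eq:V2} and \eqref{eq:legendre}, for $\eps\leq\eps_1/2$ we have
\[
V=\eps\,\sigma\#\xi_0+\eps^2\big(P(\xi_0,\dots,\xi_m)+\nu Q\big)+\eps^3E.
\]
Here $P$ is a real polynomial of degree at most two over $C^*(Z)$, and $\|P\|$ and $\|E\|_\rho$ are bounded uniformly in $t$ and $\eps$. We absorb the whole remainder $E$ into the noise. Put
\begin{align*}
\tilde\xi_0&=\xi_0-\eps\nu\,\xi_{m+1},\\
\tilde\zeta&=\zeta+\nu^{-1}\Gamma^{-1}\#\big(\eps E+P(\xi_0,\xi_1,\dots,\xi_m)-P(\tilde\xi_0,\xi_1,\dots,\xi_m)\big).
\end{align*}
Substitution gives the exact identity
\begin{equation}\label{eq:absorb}
V=\eps\,\sigma\#\tilde\xi_0+\eps^2P(\tilde\xi_0,\xi_1,\dots,\xi_m)+\eps^2\nu\,\Gamma\#\tilde\zeta.
\end{equation}
The real tuple $Y=(\tilde\xi_0,\xi_1,\dots,\xi_m,\tilde\zeta)$ satisfies $\|Y-Y^0\|_\rho\leq C'\eps$ with $C'$ independent of $t$. Choose $h_0$ so that $\sqrt{h_0}\leq\eps_1/2$ and $C'\sqrt{h_0}<1/160$. Then Lemma~\ref{lem:cum} and Theorem~\ref{thm:general}, with $B_0=C^*(Z)$, give $Y=S+\psi(S)$. Inserting $x+\psi$ into the polynomial on the right of \eqref{eq:absorb} defines $\Psi_h^Z$.
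\end{proof}

Applying the theorem at $t=t_{k-1}$ gives \eqref{eq:exact}. Since $S_k$ lies in $\cA_{t_k}$ and is free from $\cA_{t_{k-1}}$, the tuples $S_1,S_2,\dots$ form a semicircular family free from $\cA_0$.

\subsection{Elliptic Systems}
We call \eqref{eq:system} \emph{elliptic and analytic} if $q=n$ and the following holds on the set $\cU$ of self-adjoint tuples within some distance $r_0>0$ of $\{X_t:t\leq T\}$. The coefficients are analytic on $\cU$, and $\sigma(Z)$ is invertible in $M_n(C^*(Z)^e)$ with inverse bounded uniformly on $\cU$.

\begin{thm}\label{thm:elliptic}
Let \eqref{eq:system} be elliptic and analytic. There are $h_0,C>0$ and real polynomials $\Psi_l^Z\in\cP^n$ over $C^*(Z)$ in $n$ variables, with terms of degrees $l,l-2,\dots$, such that for $Z,Z'\in\cU$ and $l\geq1$
\begin{equation}\label{eq:coeff}
\|\Psi_l^Z\|\leq C(4h_0)^{-l/2},\qquad\|\Psi_l^Z-\Psi_l^{Z'}\|\leq C(4h_0)^{-l/2}\|Z-Z'\|.
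\end{equation}
For $h\leq h_0$ and $t_k=kh\leq T$ there are semicircular $n$-tuples $S_k$ in $C^*(X_{t_{k-1}},X_{t_k})$, free from $\cA_{t_{k-1}}$, with
\[
X_{t_k}=X_{t_{k-1}}+\sum_{l\geq1}h^{l/2}\,\Psi_l^{X_{t_{k-1}}}(S_k),\qquad\big\|\sqrt h\,S_k-(W_{t_k}-W_{t_{k-1}})\big\|\leq Ch.
\]
In particular $C^*(X_0,X_{t_1},\dots,X_{t_k})=C^*(X_0,S_1,\dots,S_k)$, and the von Neumann algebra generated is $W^*(X_0)*L(\mathbb F_{nk})$.
\end{thm}
\begin{proof}
Use Lemma~\ref{lem:cum} with $Y^0=\xi_0$, and put $Y=\eps^{-1}\sigma_Z(0)^{-1}\#V$. By Lemma~\ref{lem:taylor}, $G=Y-\xi_0$ satisfies $\|G\|_\rho\leq C|\eps|$. It is holomorphic for $\eps$ in a small disc and for data in a small ball around $(a_Z,\sigma_Z)$, and both radii can be chosen independently of $Z\in\cU$. Shrink the disc to $|\eps|<2\sqrt{h_0}$ so that $\|G\|_\rho<1/160$. Lemma~\ref{lem:cum} and Theorem~\ref{thm:general} then give a bounded holomorphic function $\psi$ of $\eps$ and the data, which vanishes at $\eps=0$. Define $\Psi^Z_l$ by
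\[
\eps\,\sigma_Z(0)\#(x+\psi)=\sum_{l\geq1}\eps^l\Psi_l^Z.
\]
Cauchy's estimate in $\eps$ gives the first bound in \eqref{eq:coeff}. Cauchy's estimate in the data and Definition~\ref{def:analytic} give the second for small $\|Z-Z'\|$. For other $Z,Z'$ it follows from the first. The assertions about $S_k$ follow from Theorem~\ref{thm:general} and from $S-\xi_0=G-\psi(S)$.

It remains to determine the degrees. Say that a series in $\eps$ has type $j$ if the coefficient of $\eps^l$ contains only the degrees $l+j,l+j-2,\dots$. A vertex of $Y$ with the factor $\eps^l$ has $l+1,l-1,\dots$ legs. A connected diagram with $k$ vertices has an even number of legs, and at least $2k-2$. So the $k$th order part of $K_\circ$, which has degree $0$, has type $2-k$. If $\psi$ has type $1$, then $p$ has type $0$. Since $\tau$ vanishes on odd monomials, $\Delta$ preserves the type, while $\delta$ and $\delta_j^\psi$ raise it by one. Thus the iteration \eqref{eq:fix} preserves type $1$, which proves the claim.
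\end{proof}

\begin{thm}\label{thm:trunc}
In the situation of Theorem~\ref{thm:elliptic}, let $\gamma\in\mathbb N$ and $h=T/L\leq h_0$. Define
\begin{equation}\label{eq:method}
\oX_0=X_0,\qquad\oX_k=\oX_{k-1}+\sum_{l=1}^{2\gamma}h^{l/2}\,\Psi_l^{\oX_{k-1}}(S_k).
\end{equation}
There is $C_1$, independent of $h$ and $\gamma$, such that whenever $C_1(h/h_0)^\gamma<r_0$, the method is well defined and
\[
\max_{k\leq L}\|X_{t_k}-\oX_k\|\leq C_1(h/h_0)^\gamma.
\]
\end{thm}
\begin{proof}
Let $v_j=\|X_{t_j}-\oX_j\|$ and $\vartheta=(h/h_0)^\gamma$, and suppose that $v_j<r_0$ for $j<k$. Then $X_{t_k}-\oX_k=\sum_{j\leq k}f_j(S_j)$, where $f_j$ is the difference of the two increment functions. Its coefficients lie in $C^*(X_0,S_1,\dots,S_{j-1})$. By \eqref{eq:coeff} and the parity of $\Psi_l^Z$,
\[
\|f_j^{\mathrm{odd}}\|\leq C\sqrt h\,(v_{j-1}+\vartheta),\qquad\|f_j^{\mathrm{even}}\|\leq Ch\,(v_{j-1}+\vartheta),
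\]
with $C$ independent of $h$ and $\gamma$. Apply Lemma~\ref{lem:mart} to the odd parts, and the triangle and Cauchy-Schwarz inequalities to the even parts. This gives $v_k^2\leq C'\vartheta^2+C'h\sum_{j<k}v_j^2$. The discrete Gronwall lemma yields $v_k\leq C_1\vartheta$ with $C_1^2=C'e^{C'T}$. So $v_k<r_0$, and the induction continues.
\end{proof}

\subsection{The Single Equation}
For \eqref{eq:single} the bracket condition follows from a condition on the diagonal of $\sigma$, that is, from nondegeneracy of the corresponding scalar SDE.

\begin{thm}\label{thm:main}
Let $a,b^i,c^i$ be real analytic on an open interval $\cI$, and let $\sigma(x,y)=\sum_ib^i(x)c^i(y)$ be symmetric. Let $X$ solve \eqref{eq:single} on $[0,T]$ with $\spec X_t\subset\cI$.
\begin{enumerate}
\item Assume that $\sigma(x,x)\neq0$ for $x\in\cI$, and that $X_0$ is a scalar or has infinite spectrum. Then the conclusion of Theorem~\ref{thm:step2} holds. In particular there are $N$ and $h_0>0$ such that the exact recursion \eqref{eq:exact} holds for all $h\leq h_0$.
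\item Assume that $\sigma$ has no zero in $\cI\times\cI$. Then, for any $X_0$, the conclusions of Theorems~\ref{thm:elliptic} and~\ref{thm:trunc} hold with one semicircular element per step.
\end{enumerate}
\end{thm}
\begin{proof}
By continuity, the spectra of all self-adjoint operators sufficiently close to the trajectory lie in a compact interval $\cI_0\subset\cI$. So the coefficients are analytic there. In the second case the symbol $1/\sigma$ provides a uniformly bounded inverse of $\sigma(Z)$, which proves that part. For the first part we verify Definition~\ref{def:bracket}. Let $\mu_t$ be the distribution of $X_t$. Its support is $\spec X_t$.

We claim that $\spec X_t$ is infinite for $t>0$. For polynomials $f$ the free It\^o formula \cite{BS} gives (see also \cite[(2.4)]{WY})
\[
\frac d{dt}\varphi(f(X_t))=\int f'a\,d\mu_t+\frac12\iint\frac{f'(x)-f'(y)}{x-y}\,\sigma(x,y)^2\,d\mu_t(x)\,d\mu_t(y).
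\]
Suppose that the spectrum is finite at some $t>0$. Take $f=g^2$, where $g$ has a simple zero at each of its points. Then $\varphi(f(X_t))=0$, and the derivative at this time is $\sum_x\mu_t(\{x\})^2g'(x)^2\sigma(x,x)^2>0$. So $\varphi(g(X_u)^2)<0$ for $u$ slightly less than $t$, which is impossible.

By \eqref{eq:V2}, the symbols of $\Lambda$, $R_Z$ and $\eta(X_t)$ are
\begin{gather*}
\Lambda(x,y,z)=\frac{\sigma(x,z)-\sigma(y,z)}{x-y}\,\sigma(x,y),\qquad R(x,y,z)=\frac{\Lambda(x,y,z)-\Lambda(z,y,x)}2,\\
\eta_t(x,z)=-\int R(x,y,z)R(z,y,x)\,d\mu_t(y)=\int R(x,y,z)^2\,d\mu_t(y).
\end{gather*}
We show that $g_t=\sigma^2+\eta_t$ is strictly positive on $(\spec X_t)^2$. Suppose that $\sigma(x,z)=0$ at a point of this set. Then $x\neq z$. Thus $X_t$ is not a scalar, and by the claim and the assumption on $X_0$ its spectrum is infinite. Moreover
\[
2R(x,y,z)=\frac{(x-z)\,\sigma(x,y)\,\sigma(y,z)}{(y-x)(y-z)}.
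\]
Neither $\sigma(x,\cdot)$ nor $\sigma(\cdot,z)$ vanishes identically. So this analytic function of $y$ has only finitely many zeros in $\cI_0$, and $\eta_t(x,z)>0$.

The set $\{(t,x,z):t\in[0,T],\ x,z\in\spec X_t\}$ is compact, and $g_t(x,z)$ is continuous on it. Hence $g_t\geq c>0$ there. The functions $g_t$ are holomorphic and uniformly bounded in a fixed complex neighborhood of $\cI_0^2$. So there is $r_1>0$ such that $\operatorname{Re}g_t\geq c/2$ when both variables are within distance $r_1$ of $\spec X_t$.

Let $\Gamma_t^{\pm1}$ have the symbols $g_t^{\pm1/2}$. As contour take the boundary of the union of those squares of a grid of mesh $r_1/4$ which come within $r_1/4$ of $\spec X_t$. Its length is bounded uniformly in $t$, and its distance from the spectrum is at least $r_1/4$. Therefore $\|\Gamma_t^{\pm1}\|$ is bounded. The symbol $g_t^{1/2}$ is real and symmetric, so $\Gamma_t=\Gamma_t^\top=\Gamma_t^\dagger$. This is the bracket condition.
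\end{proof}

\begin{rem}
Let $dX_t=a(X_t)dt+b(X_t)dW_tb(X_t)$ with polynomials $a,b$ and $b\neq0$ on $\cI$. In \eqref{eq:picard}, in the diagrams and in \eqref{eq:fix}, each power of $\eps$ brings a bounded number of factors $Z$ and $b(Z)^{-1}$. So $\Psi_l^Z(S)$ is a linear combination of words of length $O(l)$ in $Z$, $b(Z)^{-1}$ and $S$. Its scalar coefficients are polynomials in traces of such words. One step of \eqref{eq:method} therefore needs $e^{O(\gamma)}$ sums, products, inverses and traces of operators. With $h\approx h_0e^{-\gamma}$ the error is at most $C_1e^{-\gamma^2}$. A tolerance $\mathrm{tol}$ is thus reached with $\exp\big(O(\sqrt{\log(1/\mathrm{tol})})\big)$ operations on operators.
\end{rem}

\section{Examples}\label{sec:ex}
\subsection{Geometric Brownian Motions and the CIR Equation}
Up to constant factors, the four test equations of \cite{SW2} have the kernels $xy$, $\sqrt{xy}$, $x+y$ and $\sqrt x+\sqrt y$. The second part of Theorem~\ref{thm:main} applies to each of them with $\cI=(0,\infty)$, on every compact time interval on which the solution is positive and invertible.

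The first equation, $dX_t=X_tdW_tX_t$ with $X_0=1$, allows a closed form. Here $\varphi(X_t)=1$, and the It\^o formula gives $d(X_t^{-1})=-dW_t+dt$. Thus with $S=W_h/\sqrt h$,
\[
X_h=(1-\sqrt h\,S+h)^{-1}=\sum_{l\geq0}h^{l/2}U_l(S),
\]
where $U_l$ are the monic Chebyshev polynomials of the second kind on $[-2,2]$. Since an increasing transport map on the line is unique, $\Psi_l^1=U_l$. The series converges precisely for $h<1$, that is, up to the explosion time found in \cite{Kargin}.

\subsection{Two Equations which Are Not Elliptic}
The equation
\[
dX_t=\cos(X_t)\,dW_t\cos(X_t)+\sin(X_t)\,dW_t\sin(X_t),\qquad X_0=0,
\]
has bounded operator Lipschitz coefficients and hence a global solution. Its kernel $\cos(x-y)$ has zeros, but equals $1$ on the diagonal. The first part of Theorem~\ref{thm:main} applies for every $T$.

Next consider the free Heisenberg system with real polynomial drifts,
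\[
dX^1_t=a_1(X_t)\,dt+dW_t,\qquad dX^2_t=a_2(X_t)\,dt+i\,(X^1_t\,dW_t-dW_t\,X^1_t).
\]
It has two components and one Brownian motion. With $c=i(Z^1\otimes1-1\otimes Z^1)$ we find
\[
\sigma(Z)=\begin{pmatrix}1\\c\end{pmatrix},\qquad\eta(Z)=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad\Gamma=\begin{pmatrix}1&0\\c&1\end{pmatrix}.
\]
So Theorem~\ref{thm:step2} applies on every compact interval of existence.

\subsection{Free Multiplicative Brownian Motion}
Let $dg_t=2^{-1/2}g_t\,(dW_t^1+i\,dW_t^2)$ with $g_0=1$. The operators $g_t$ are invertible \cite{Biane}. Their real and imaginary parts solve a polynomial system with $n=q=2$. Up to invertible scalar matrices, its diffusion matrix is diagonal with entries $g\otimes1$ and $1\otimes g^*$, so the system is elliptic and analytic. By Theorem~\ref{thm:elliptic}, for all sufficiently small $t>0$ the operator $g_t$ is a convergent power series in two free semicircular elements which generate $C^*(g_t)$.

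\begin{thebibliography}{99}\small
\bibitem{BV} H.~Bercovici and D.~Voiculescu. Superconvergence to the central limit and failure of the Cram\'er theorem for free random variables. \emph{Probab. Theory Related Fields} 103, 1995.
\bibitem{BR} A.~Beskos and G.~O. Roberts. Exact simulation of diffusions. \emph{Ann. Appl. Probab.} 15, 2005.
\bibitem{Biane} P.~Biane. Segal-Bargmann transform, functional calculus on matrix spaces and the theory of semi-circular and circular systems. \emph{J. Funct. Anal.} 144, 1997.
\bibitem{BS} P.~Biane and R.~Speicher. Stochastic calculus with respect to free Brownian motion and analysis on Wigner space. \emph{Probab. Theory Related Fields} 112, 1998.
\bibitem{CC} J.~M.~C. Clark and R.~J. Cameron. The maximum rate of convergence of discrete approximations for stochastic differential equations. In \emph{Stochastic Differential Systems}, Springer, 1980.
\bibitem{CMT} A.~B. Cruzeiro, P.~Malliavin and A.~Thalmaier. Geometrization of Monte-Carlo numerical analysis of an elliptic operator: strong approximation. \emph{C. R. Math. Acad. Sci. Paris} 338, 2004.
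\bibitem{DGS} Y.~Dabrowski, A.~Guionnet and D.~Shlyakhtenko. Free transport for convex potentials. arXiv:1701.00132.
\bibitem{Davie} A.~M. Davie. Pathwise approximation of stochastic differential equations using coupling. Preprint, University of Edinburgh.
\bibitem{DeTurck} D.~DeTurck. Deforming metrics in the direction of their Ricci tensors. \emph{J. Differential Geom.} 18, 1983.
\bibitem{FL} G.~Flint and T.~Lyons. Pathwise approximation of SDEs by coupling piecewise abelian rough paths. arXiv:1505.01298.
\bibitem{FH} J.~Foster and K.~Habermann. Brownian bridge expansions for L\'evy area approximations and particular values of the Riemann zeta function. \emph{Combin. Probab. Comput.} 32, 2023.
\bibitem{GS} A.~Guionnet and D.~Shlyakhtenko. Free monotone transport. \emph{Invent. Math.} 197, 2014.
\bibitem{Jekel} D.~Jekel. Conditional expectation, entropy, and transport for convex Gibbs laws in free probability. arXiv:1906.10051.
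\bibitem{JLS} D.~Jekel, W.~Li and D.~Shlyakhtenko. Tracial smooth functions of non-commuting variables and the free Wasserstein manifold. arXiv:2101.06572.
\bibitem{JNP} D.~Jekel, E.~A. Nikitopoulos and F.~Parraud. Asymptotic expansion for transport maps between laws of multimatrix models. arXiv:2604.03213.
\bibitem{Kargin} V.~Kargin. On free stochastic differential equations. \emph{J. Theoret. Probab.} 24, 2011.
\bibitem{KNPS} T.~Kemp, I.~Nourdin, G.~Peccati and R.~Speicher. Wigner chaos and the fourth moment. \emph{Ann. Probab.} 40, 2012.
\bibitem{KS} B.~K\"ummerer and R.~Speicher. Stochastic integration on the Cuntz algebra $O_\infty$. \emph{J. Funct. Anal.} 103, 1992.
\bibitem{NS} A.~Nica and R.~Speicher. \emph{Lectures on the Combinatorics of Free Probability}. Cambridge University Press, 2006.
\bibitem{NPWYZ} Y.~Niu, Z.~Peng, J.~Wei, Z.~Yin and D.~Zeng. A positivity-preserving numerical method for the free Cox-Ingersoll-Ross equation. arXiv:2610.39631.
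\bibitem{NWYZ} Y.~Niu, J.~Wei, Z.~Yin and D.~Zeng. Stochastic theta methods for free stochastic differential equations. arXiv:2402.04094.
\bibitem{OAI} OpenAI. An isomorphism of the free group factors. Preprint, github.com/openai/math, 2026.
\bibitem{SW1} G.~Schl\"uchtermann and M.~Wibmer. Numerical solution of free stochastic differential equations. arXiv:2210.00348.
\bibitem{SW2} G.~Schl\"uchtermann and M.~Wibmer. On Milstein-type methods for free stochastic differential equations. arXiv:2502.11233.
\bibitem{Speicher} R.~Speicher. Combinatorial theory of the free product with amalgamation and operator-valued free probability theory. \emph{Mem. Amer. Math. Soc.} 132, 1998.
\bibitem{Voi} D.~Voiculescu. The analogues of entropy and of Fisher's information measure in free probability theory V. \emph{Invent. Math.} 132, 1998.
\bibitem{WY} J.~Wei and Z.~Yin. Matrix approximation of free stochastic differential equations. arXiv:2612.18397.
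\bibitem{Wik} M.~Wiktorsson. Joint characteristic function and simultaneous simulation of iterated It\^o integrals for multiple independent Brownian motions. \emph{Ann. Appl. Probab.} 11, 2001.
\end{thebibliography}

\end{document}
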